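\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Persuasion Gains from Peer Communication:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A sender must persuade at least $k\ge n/2$ of $n$ receivers, each of whom sees his own message and those of his neighbors in a network. The prior is too unfavorable for her to succeed with certainty. Kerman, Tenev, and Zabarnyi (2025) proved that if the network has a stellar (hierarchical) component of depth $\ell\ge1$ with more than $k$ members, and at least $\ell$ receivers lie outside it, then adding links can strictly raise the sender's value, all the way to that of private persuasion. We give a short, self-contained proof. A counting inequality bounds the value of the original network. To extend it, we divide the receivers into groups of two or more with no internal links, and link all receivers in different groups. The proof needs only one outside receiver, whatever the depth, and gives an explicit lower bound on the gain. The same method proves their theorem on galaxy networks.
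\end{abstract}

\noindent\textbf{Keywords:} Bayesian Persuasion; Networks; Multipartite Graphs; Secret Sharing

\noindent\textbf{JEL Classification:} C72, D72, D82, D85

\section{Introduction}
A lobbyist who needs the support of a majority of a committee would like to speak to its members one at a time. She can then present a misleading case to just enough of them, and vary whom she misleads. Members who compare notes interfere with this plan. One might therefore suppose that each new conversation among them can only weaken her.

{\bf Information spillovers.} \citet*{KTZ}, henceforth KTZ, refute this supposition for broad classes of networks, in a model where a message is seen by its addressee and by his neighbors. Their main result, Theorem~1, concerns a network containing a large hierarchy, called a \emph{stellar component}. If there are at least as many receivers outside the hierarchy as it has levels below the top, then suitable new links strictly help the sender and give her the value she would have with no links at all.

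{\bf Our focus.} We are concerned with the proof of that theorem. The original argument, which is the only one we know, first characterizes the experiments that attain the private value and rules them out on the given network. It then adds links until no receiver's neighborhood contains another's, and appeals to a theorem of \citet{BTXZ}. Most of the work lies in adding the links. The construction branches on the depth and on the number of outside receivers, and the absence of nested neighborhoods is checked for each pair of node types in turn.

{\bf Our contribution in a nutshell.} We specify the links to be \emph{left out}. Divide the receivers into groups, each with at least two members and no internal link, and then link every two receivers from different groups. Each receiver now misses exactly the messages of the others in his group, and this lets the sender address everyone privately (Lemma~\ref{lem:groups}). A hierarchy almost supplies the groups by itself: its levels have no internal links, and only the top level is a singleton. All that remains is to distribute the outside receivers. A direct count replaces the characterization of optimal experiments (Lemma~\ref{lem:bounds}). No external result is used.

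Under KTZ's standing assumptions on the quota and the prior, this proves their theorem in a stronger form. For a stellar component larger than the quota, one outside receiver suffices at any depth, and the gain has an explicit lower bound (Theorem~\ref{thm:stellar}). The method also gives their second theorem, on galaxies (Theorem~\ref{thm:galaxy}). The price is that our extensions are typically dense. Neither of KTZ's theorems restricts the number of new links, and we do not try to keep it small.

\subsection{An Illustrative Example}
Seven voters consider a proposal that is good with probability $1/3$ and needs four votes. A voter supports it if he finds it at least as likely to be good as bad. Voters $1,\ldots,6$ form the hierarchy of KTZ's Example~1: voter $4$ is linked to the other five, and voter $6$ is also linked to $3$ and $5$. Voter $7$ is isolated. With depth two and a single outsider, this network is not covered by KTZ's theorem.

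Voter $4$ sees everything that five other voters see. Lemma~\ref{lem:bounds} will show that the proposal therefore passes with probability at most $5/6$. Now take the levels $\{4\}$, $\{1,2,6\}$, $\{3,5\}$, and put the outsider in the first of them:
\[
\{4,7\},\qquad \{1,2,6\},\qquad \{3,5\}.
\]
Link all voters in different groups; every old link is among these.

The sender draws a recommendation for each voter. If the proposal is good, all are advised to support it. If it is bad, then with probability $7/8$ four voters chosen uniformly at random are so advised, and otherwise nobody is. She encodes each voter's recommendation as the parity of random bits, one sent to him and one to each of his neighbors. For instance, the bits for voter $4$ go to $1,\ldots,6$. Voter $7$ misses the bit sent to $4$, voter $3$ misses the one sent to $5$, and so on. Every voter learns his own recommendation and nothing else about the proposal, and he follows it. The proposal passes with probability $\frac13+\frac23\cdot\frac78=\frac{11}{12}$.

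\subsection{Related Literature}
The framework is the Bayesian persuasion model of \citet{KG}. Private persuasion of many receivers is studied by \citet{AB} and \citet*{KHK}. The private value $V^n_k$, and the distribution of recommendations with which we attain it, come from their work. That new links may help the sender was observed by \citet{KT21,KT24}.

\citet*{BTXZ} show that private persuasion can be reproduced whenever no receiver observes all the channels of another (Corollary~10 in the March 2022 version). Their proof uses secret sharing, and they credit an earlier, analogous result to Galperti and Perego; see \citet{GP}. Our Lemma~\ref{lem:groups} is a special case of this principle, and the encryption idea belongs to these authors. We prove the lemma in full, using the standard parity scheme, so that no part of the argument is left to a citation.

We also keep two ideas of KTZ. First, they sort a stellar component into levels, note that each level below the top consists of two or more mutually unlinked nodes, and assign outside receivers to levels. They link such a receiver \emph{to} his level, whereas we link him to everyone \emph{outside} his group. Second, for star components they obtain the bound $V^{n-1}_k$ by modifying the experiment so that the periphery is persuaded whenever the center is (their Appendix~A.2). Lemma~\ref{lem:bounds} expresses this idea as a union of two events, which requires neither a modified experiment nor a star.

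{\bf Paper structure.} Section~\ref{sec:setup} recalls the model, and Section~\ref{sec:basic} states the two lemmas. The theorems appear in Section~\ref{sec:gains}, followed by closing remarks in Section~\ref{sec:conclusion}. Appendix~\ref{ap:proofs} contains the proofs.

\section{Setup}\label{sec:setup}
The model and the standing assumptions are those of KTZ.

\medskip
\noindent\textbf{Communication.} There are receivers $N=\{1,\ldots,n\}$ and a state $\omega\in\{X,Y\}$, which equals $X$ with common prior probability $p$. The sender commits to an \emph{experiment}. For each state, it specifies a finitely supported distribution over profiles $(s_i)_{i\in N}$ of \emph{messages}, taken from a countably infinite set. Given an experiment, $\Pr(E,X)$ denotes the probability that the event $E$ occurs and the state is $X$, and similarly for $Y$.

\medskip
\noindent\textbf{Preferences.} A receiver chooses action $x$ if his posterior probability of $X$ is at least $1/2$, and action $y$ otherwise. The sender gets $1$ if at least $k$ receivers choose $x$, and $0$ otherwise. The integer quota $k$ and the prior are assumed throughout to satisfy
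\begin{equation}\label{eq:standing}
\frac n2\le k\le n,\qquad 0<p<\frac{k}{n+k}.
\end{equation}

\noindent\textbf{Information spillovers.} A \emph{network} $g$ is an undirected graph on $N$. The \emph{neighborhood} $N_i$ consists of $i$ and the receivers linked to him, and $i$ observes $(s_j)_{j\in N_i}$. Following \citet{BTXZ}, we say that $r$ \emph{information-dominates} $i$ if $N_i\subseteq N_r$. A set of receivers is \emph{independent} if no two of them are linked. An \emph{extension} of $g$ is a network on $N$ that has all the links of $g$ and at least one more.

The \emph{value} $V_k(g)$ is the supremum of the sender's expected utility over all experiments. We write
\[
V^m_k=\Bigl(1+\frac mk\Bigr)p .
\]

\section{Basic Results}\label{sec:basic}
A receiver can be misled into choosing $x$ in state $Y$ with probability at most $p$, and a success in state $Y$ requires misleading $k$ receivers at once. This gives the general bound below. A receiver who sees everything that $k$ others see can be left out of the count.

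\begin{lemma}[Bounds]\label{lem:bounds}
Every network $g$ satisfies $V_k(g)\le V^n_k$. If some receiver information-dominates at least $k$ other receivers, then $V_k(g)\le V^{n-1}_k$.
\end{lemma}

The second lemma describes the networks that will serve as extensions. They are the complete multipartite graphs with no singleton part.

\begin{lemma}[Groups]\label{lem:groups}
Partition $N$ into groups of at least two receivers each, and link two receivers if and only if they lie in different groups. The resulting network has value $V^n_k$, and some experiment attains it.
\end{lemma}

A single group gives the empty network, so $V^n_k$ is indeed the value of private persuasion. If the groups are independent in a network $g$, then the network of Lemma~\ref{lem:groups} has all the links of $g$. Thus, to reach $V^n_k$ from $g$, \emph{it suffices to partition the receivers into independent sets of size at least two.}

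\section{Persuasion Gains from Network Extensions}\label{sec:gains}
\subsection{Extensions That Attain the Upper Bound}
We start with KTZ's notion of a hierarchy.

\begin{definition}\label{def:stellar}
A single node is a \emph{stellar} network, with that node as its \emph{root}. A larger network is \emph{stellar} if it has a node, its \emph{root}, that is linked to all others and whose removal leaves two or more components, each of them stellar. We call these components \emph{branches}. The root has \emph{depth} $0$, and the depth of any other node is one more than its depth in its branch. The depth of the network is the largest depth of its nodes.
\end{definition}

\begin{theorem}[Stellar]\label{thm:stellar}
Assume \eqref{eq:standing}, and let $g$ have a stellar component $C$ with $k<|C|<n$. Then $V_k(g)\le V^{n-1}_k$, and $g$ has an extension on which the sender attains $V^n_k$. In particular, this extension raises her value by at least $p/k$.
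\end{theorem}

Theorem~1 of KTZ assumes that $|C|>k$ and $n-|C|\ge\ell\ge1$, where $\ell$ is the depth of $C$, so it is a special case. The upper bound comes from applying Lemma~\ref{lem:bounds} to the root. For the extension, the groups are the levels of $C$, with the outside receivers placed in distinct groups, starting with the root's. If outsiders outnumber levels, we first split the levels to make room.

KTZ's other theorem concerns a society made of small components.

\begin{definition}
A network is a \emph{galaxy} if every component has a \emph{center}, that is, a node linked to the rest of that component.
\end{definition}

\begin{theorem}[Galaxy]\label{thm:galaxy}
Assume \eqref{eq:standing}. Let $g$ be a galaxy in which every component has at most $n/2$ nodes and no union of components has exactly $k$ nodes. Then
\[
V_k(g)\le\Bigl(1+\frac{n}{k+1/n}\Bigr)p<V^n_k,
\]
and $g$ has an extension on which the sender attains $V^n_k$.
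\end{theorem}

This contains Theorem~2 of KTZ, which further requires each component to have between $3$ and $k-1$ nodes. Here the groups are formed by dealing the receivers out in rotation, and the bound is a weighted form of the count in Lemma~\ref{lem:bounds}.

\subsection{Networks with No Such Extension}
The one outside receiver in Theorem~\ref{thm:stellar} is needed. Suppose that the whole network is stellar and $k<n$. Its root is linked to everyone, so he information-dominates the other $n-1\ge k$ receivers in every extension. By Lemma~\ref{lem:bounds}, no extension has value above $V^{n-1}_k$. Hence a network with a stellar component of more than $k$ receivers has an extension of value $V^n_k$ \emph{if and only if} some receiver lies outside that component.

\section{Conclusion}\label{sec:conclusion}
The gains that KTZ found in stellar networks and galaxies can be obtained from one construction: a partition of the receivers into independent sets of size at least two, with all links added between the sets. For a hierarchy larger than the quota, this shows that depth plays no role in whether the private value can be restored. The argument does not determine how few new links would suffice, which is the relevant question for a sender who must pay for them.

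\appendix
\section{Proofs}\label{ap:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Fix an experiment. Let $A_i$ be the event that $i$ chooses $x$, and $W$ the event that at least $k$ receivers do. If an event $E\subseteq A_i$ is determined by what $i$ observes, then $\Pr(E,Y)\le\Pr(E,X)$, since his posterior is at least $1/2$ throughout $E$. In particular, $\Pr(A_i,Y)\le p$. Therefore
\[
k\Pr(W,Y)\le\sum_{i\in N}\Pr(A_i,Y)\le np,
\]
and $\Pr(W)\le p+\Pr(W,Y)\le V^n_k$.

If $r$ information-dominates $i$, then $A_r\setminus A_i$ is determined by what $r$ observes, so
\begin{equation}\label{eq:union}
\Pr(A_i\cup A_r,Y)\le\Pr(A_i,X)+\Pr(A_r\setminus A_i,X)\le p.
\end{equation}
Suppose that $r$ information-dominates at least $k$ other receivers. For $i\ne r$, put $B_i=A_i\cup A_r$ if $i$ is one of them, and $B_i=A_i$ otherwise. On $W$, at least $k$ of these $n-1$ events occur: those of the dominated receivers if $r$ chooses $x$, and those of the receivers who choose $x$ if he does not. Hence $k\Pr(W,Y)\le\sum_{i\ne r}\Pr(B_i,Y)\le(n-1)p$, and $\Pr(W)\le V^{n-1}_k$.
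\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
Let $q=\frac{np}{k(1-p)}$, which is less than $1$ by \eqref{eq:standing}. The sender first draws recommendations $a\in\{0,1\}^N$. In state $X$, all of them are $1$. In state $Y$, with probability $q$ the vector $a$ is the indicator of a uniformly random set of $k$ receivers, and otherwise it is zero. Then
\[
\Pr(a_i=1,Y)=(1-p)\,q\,\frac kn=p=\Pr(a_i=1,X),
\]
so the probability of $X$ is $1/2$ given $a_i=1$, and $0$ given $a_i=0$.

Next, given $(\omega,a)$ and independently for each $i$, she draws bits $(b_{ij})_{j\in N_i}$ uniformly subject to $\sum_{j\in N_i}b_{ij}\equiv a_i\pmod 2$. Call them the \emph{shares} of $a_i$. Any proper subfamily of these shares is uniformly distributed whatever $a_i$ is, because an omitted share can fix the parity. The message to $j$ is the list $s_j=(b_{ij})_{i\in N_j}$.

Receiver $h$ sees the share $b_{ij}$ exactly when $j\in N_h$. He thus sees all shares of $a_h$. For every $i\ne h$ he misses a share $b_{ij}$ of $a_i$: take $j=i$ if $i$ is in his group, and otherwise take for $j$ any other member of his group. Consequently, his observation determines $a_h$, and its distribution given $(\omega,a)$ depends on $a_h$ alone. His posterior is therefore the probability of $X$ given $a_h$, and he chooses $x$ if and only if $a_h=1$. The sender gets $p+(1-p)q=V^n_k$, which is optimal by Lemma~\ref{lem:bounds}.
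\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stellar}]
The neighborhood of the root is the whole component $C$, so he information-dominates its other $|C|-1\ge k$ members. Lemma~\ref{lem:bounds} gives $V_k(g)\le V^{n-1}_k=V^n_k-p/k$.

Let $C$ have depth $\ell$, and let the \emph{level} $L_t$ be the set of its nodes of depth $t$. For $t\ge1$, $L_t$ is the union of the levels of depth $t-1$ of the branches. There are at least two branches, and no link joins different ones. So, by induction on $\ell$, every level is independent and each of $L_1,\ldots,L_\ell$ has at least two nodes.

Let $d=n-|C|$ be the number of outsiders. Since $n/2\le k<|C|<n$, we have $1\le d<|C|$. If $d\le\ell+1$, take the levels as groups and add one outsider to each of $L_0,\ldots,L_{d-1}$. Otherwise, split the levels into exactly $d$ nonempty pieces in total, which is possible as $\ell+1<d<|C|$, and add one outsider to each piece. Either way, we obtain a partition of $N$ into groups of size at least two. Each group is independent, since it consists of nodes of one level and at most one outsider, who has no link to $C$. Linking all receivers in different groups thus keeps every link of $g$, and by Lemma~\ref{lem:groups} the sender attains $V^n_k$ on the resulting network. As $V^n_k>V_k(g)$, at least one link is new.
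\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:galaxy}]
Fix an experiment, and define $A_i$ and $W$ as in the proof of Lemma~\ref{lem:bounds}. Choose one center in each component, and let $c(i)$ be the center chosen in the component of $i$. By \eqref{eq:union}, the event $B_i=A_i\cup A_{c(i)}$ satisfies $\Pr(B_i,Y)\le p$. In a component $C$, give the chosen center weight $1-(|C|-1)/n>0$ and every other node weight $1+1/n$, so that $C$ has total weight $|C|$. Denote the weights by $w_i$.

On $W$, the set $T=\{i: B_i\text{ occurs}\}$ has at least $k$ members. It contains all of any component whose chosen center it contains. If $T$ is a union of components, then its weight is $|T|\ge k+1$. Otherwise, $T$ consists of whole components and one or more further nodes of weight $1+1/n$, so its weight is at least $|T|+1/n$. Hence
\[
\Bigl(k+\frac1n\Bigr)\Pr(W,Y)\le\sum_{i\in N}w_i\Pr(B_i,Y)\le np,
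\]
and the stated bound follows from $\Pr(W)\le p+\Pr(W,Y)$.

For the extension, number the receivers $1,\ldots,n$ so that each component occupies consecutive numbers, and group them by residue modulo $m=\lfloor n/2\rfloor$. Each group has at least two members because $n\ge2m$, and is independent because no component has more than $m$ nodes. Link all receivers in different groups and apply Lemma~\ref{lem:groups}. As before, the value rises, so at least one link is new.
\end{proof}

\end{document}
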